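\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bw}{\bar w}
\newcommand{\bq}{\bar q}
\allowdisplaybreaks

\begin{document}
\title{Delay-Competitive Power Control for Energy Harvesting Links with I.I.D.\ Fading and Arbitrary Arrivals: A Harvest Margin and $\Theta(B\log B)$ Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study power control for an energy harvesting transmitter with a data queue and a finite battery when nothing is known about the data and energy arrivals. The fading is i.i.d., has a known law and is independent of the arrivals. The benchmark is the best policy that has a battery of size $B$, knows all future arrivals and observes the fading causally. We give a stationary multi-level water-filling policy whose average delay is at most $1+50/\epsilon$ times that of the benchmark, for every arrival process and every horizon. The policy uses $1+\epsilon$ times the harvest and an initially full battery, whose size is $O(B\log B)$ when the other parameters are fixed. For finite-state fading nothing else is needed. For other laws, including Rayleigh fading, the policy also uses an arbitrarily small trickle $\delta$ of energy per slot, which enters the battery size through $\log(1/\delta)$. We prove two matching lower bounds. Without fading or trickle, and for $B\geq 2/\epsilon+5$, every causal policy loses a factor $\Omega(1/\epsilon)$, however large its battery is. If the logarithm of the channel gain has finite variance, any constant factor requires a battery of size $\Omega(B\log B)$, for every fixed $\epsilon$ and even under a constant harvest.
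\end{abstract}

\section{Introduction}
A transmitter that runs on renewable energy has to weigh three things in each slot: the channel state information (CSI), the data queue state information (DQSI) and the energy queue state information (EQSI). Its designer wants a simple rule that keeps the delay close to the minimum, and needs to know how large a harvester and a battery this takes. Zhang and Lau \cite{ZL} address these questions for a fading link with i.i.d.\ data arrivals and block i.i.d.\ energy arrivals. They approximate the priority function of the Markov decision process (MDP) through a virtual continuous time system, and obtain a multi-level water-filling policy and a guideline for the battery size. The approximation is derived in asymptotic regimes and uses the mean arrival rates. Its distance from the optimal delay is assessed by simulation.

Several other lines of work give rigorous guarantees. In \cite{Sharma}, throughput-optimal policies are found, and the greedy policy is shown to minimize the mean delay when the rate is linear in the power. The policies of \cite{HN,SK} approach the optimal utility as the buffers grow, but their delay is not compared with the minimum delay. For a transmitter that always has data, simple policies achieve nearly optimal throughput under i.i.d.\ and block i.i.d.\ energy arrivals \cite{SO,SOb}. The recent paper \cite{Wu} develops such policies for fading channels and notes that no satisfactory closed-form solution is available for non-i.i.d.\ energy. Delay-optimal schedules are known when all arrivals are given in advance \cite{CZ,Arafa}. For arbitrary energy arrivals, \cite{Vaze,VP} give competitive online algorithms for the completion time of a single batch of data, and \cite{AN} bounds the regret of storage control against a fixed class of policies. Bansal, Chan and Pruhs \cite{BCP} give constant-competitive speed scaling for delay plus energy, where energy is always available at a fixed price.

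To our knowledge, no earlier policy is known to keep the average delay of a finite-battery link with the Shannon rate function within a constant factor of the minimum for all arrival processes, with or without extra resources. There are three obstacles.

\begin{itemize}
\item \textbf{Challenges due to Unknown Arrivals:} Without a model there is no Bellman equation to solve. The optimal delay may be one slot or arbitrarily long, and it may move between these scales over time.
\item \textbf{Challenges due to the Finite Energy Storage:} If the battery empties just before a long period with no harvest, a small leftover backlog causes an unbounded loss relative to the optimum. Controlling the average power is therefore not enough.
\item \textbf{Coupling between the Two Queues:} The price of energy has to follow the battery level, and it changes while a long data queue is being drained. Arguments for a fixed price do not apply.
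\end{itemize}

We compare our link with a reference link that has a battery of size $B$, knows all arrivals in advance and sees the same i.i.d.\ fading causally. Our link receives somewhat larger resources, as in the resource augmentation analysis of \cite{KP}. Theorem \ref{main} shows that a water-filling policy achieves the delay ratio $1+50/\epsilon$ with $1+\epsilon$ times the harvest and a battery of size $O(B\log B)$. It needs a trickle of energy unless the nonzero channel gains are bounded above and away from zero. Theorem \ref{margin} shows that the order $1/\epsilon$ is optimal on the static channel when $B$ is large enough. Theorem \ref{storage} shows that the order $B\log B$ is optimal whenever the logarithm of the gain has finite variance.

The analysis follows the \emph{difference} between the two links, in which both arrival processes cancel. Three ingredients come from earlier work. Setting the power in proportion to the backlog, with a potential that depends on the difference of two backlogs, is the method of \cite{BCP}. An energy price that is exponential in the battery depletion appears in \cite{LSS}. Expressing the water level as a ratio of derivatives of a continuous priority function follows \cite{ZL}. The new step is a priority function for the difference system that joins these ingredients and satisfies a drift inequality in the exact discrete time model.

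\section{System Model}
Time is divided into slots $n=0,1,\dots$ of unit length. Logarithms are natural and data is measured in nats. We write $x^+=\max\{x,0\}$ and $1/0=\infty$.

\subsection{Physical Layer Model}
The transmitter observes the channel gain $g(n)=|h(n)|^2$ and then chooses a power $p(n)\geq0$, which supports the rate $\log(1+g(n)p(n))$.

\begin{Assumption}[Channel Model]
The gains are i.i.d.\ with a known law, normalized so that $\Ex[g]=1$.
\end{Assumption}

Rayleigh fading, where $g$ is exponential, is the case treated in \cite{ZL}. The static channel is $g\equiv1$.

\subsection{Data and Energy Queue Dynamics}
At the end of slot $n$, an amount $\lambda(n)$ of data arrives, and a harvester of nominal size collects energy $\alpha(n)$.

\begin{Assumption}[Arbitrary Arrivals]
The process $\{\lambda(n),\alpha(n)\}$ is nonnegative and independent of the fading. It may be deterministic, and it need not be stationary.
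\end{Assumption}

Our link has a \emph{harvest margin} $\epsilon$, a \emph{trickle} $\delta\in[0,1]$ and a battery of size $N_E$. With $s=1+\epsilon$, its data queue $Q$ and energy queue $E$ satisfy
\begin{align}
Q(n+1)&=Q(n)-R(n)+\lambda(n), & R(n)&=\min\{Q(n),\log(1+g(n)p(n))\},\label{dataQ}\\
E(n+1)&=\min\{E(n)-p(n)+s\alpha(n)+\delta,\,N_E\}, & p(n)&\leq E(n).\label{energyQ}
\end{align}
The \emph{reference link} sees the same gains and arrivals. It obeys (\ref{dataQ}) and (\ref{energyQ}) with $s=1$, $\delta=0$ and a battery of size $B\geq1$. Its variables carry a star. Both links start with an empty data queue and a full battery.

\section{Delay-Competitive Problem Formulation}
\begin{Definition}[Power Control Policies]
A \emph{causal policy} chooses $p(n)$ from $g(0),\dots,g(n)$ and the arrivals of earlier slots. A \emph{reference policy} chooses $p^*(n)$ from $g(0),\dots,g(n)$ and the entire arrival sequences. Both may be randomized.
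\end{Definition}

As in \cite{ZL}, the average delay is the average backlog divided by the arrival rate. The two links have the same arrivals, so we omit this normalization and put
\[
\overline D=\limsup_{T\to\infty}\frac1T\sum_{n<T}\Ex[Q(n)],\qquad
\overline D^*=\limsup_{T\to\infty}\frac1T\sum_{n<T}\Ex[Q^*(n)].
\]

\begin{Definition}[Competitive Policy]
A causal policy is \emph{$c$-competitive} if $\overline D\leq c\,\overline D^*$ for every arrival process and every reference policy.
\end{Definition}

The reference policies include the optimal policy of the MDP in \cite{ZL}, for every block length and all arrival distributions. On the static channel they include the offline optimum.

\begin{Problem}[Delay-Competitive Power Control]
Find a simple $c$-competitive policy, and determine the margin $\epsilon$ and the storage $N_E$ that any such policy needs.
\end{Problem}

\section{Virtual Difference System and Priority Function}
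\subsection{Water Level}
Let $\epsilon>0$ and $\kappa=1+\epsilon/2$, and define
\[
P(w)=\Ex\big[(w-1/g)^+\big],\qquad
F(w,q)=\Ex\big[\min\{(w-1/g)^+,\,wq/2\}\big]=P(w)-P\big(w(1-q/2)^+\big).
\]
For Rayleigh fading, $P(w)=we^{-1/w}-E_1(1/w)$, where $E_1$ is the exponential integral. Fix a maximum water level $W$ such that
\begin{equation}\label{Wcond}
W\geq\frac{12s^2B}{\epsilon},\qquad
\Pr\Big[0<g<\frac{12}{W}\Big]\leq\frac{\epsilon}{200s^2}\cdot\frac{P(W)}{W},
\end{equation}
and put $L=4\kappa W$. The second condition does not involve $B$. It holds for all large $W$, because $P(W)/W\to\Pr[g>0]$. For Rayleigh fading, $W\geq3000s^2/\epsilon$ is enough. The first condition gives $sB/L\leq\epsilon/(24s^2)$. Since $\log(s/\kappa)\geq\epsilon/(2s)$, it follows that
\begin{equation}\label{small}
sB\leq W/12,\qquad sB\leq L/96,\qquad \kappa e^{2sB/L}\leq s.
\end{equation}

Let $d=N_E-E$ be the battery depletion, and let $\beta(d)=2e^{d/L}/P(W)$ be the \emph{price of energy}. The analysis uses all real values of $d$. For $q>0$, define $v(q,d)$ and $\bw(d)$ as the unique roots of
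\[
\beta(d)F(v,q)=q,\qquad \beta(d)\,\bw P(\bw)=2W.
\]
The \emph{water level} and the \emph{saturation backlog} are
\[
w(q,d)=\min\{v(q,d),\bw(d)\},\qquad \bq(d)=2W/\bw(d)=\beta(d)P(\bw(d)).
\]
We define $w(0,d)$ by continuity.

\begin{Lemma}[Properties of the Water Level]\label{level}
\begin{enumerate}
\item[(a)] As a function of $q$, $w$ is nondecreasing and $w/q$ is nonincreasing. For $t\geq0$, $w(q+t,d)\leq(1+t/2)w(q,d)$. For $q\geq\bq(d)$, $w(q,d)=\bw(d)$.
\item[(b)] As functions of $d$, $w$ and $\bw$ are nonincreasing, while $e^{d/L}w$ and $e^{d/(2L)}\bw$ are nondecreasing.
\item[(c)] For $d\geq0$, we have $\bq(d)\geq2$, $\frac12We^{-d/L}\leq w(q,d)\leq W$ and $\beta(d)F(w(q,d),q)=\min\{q,\bq(d)\}$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Virtual Difference System}
Put $d^*=B-E^*$. The \emph{excess backlog} and the \emph{excess depletion} are
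\[
x=(Q-Q^*)^+,\qquad y=(d-sd^*)^+,\qquad\text{so that}\quad y\leq d\leq y+sB.
\]
A prime on a state variable denotes its value in the next slot. From (\ref{dataQ}), (\ref{energyQ}) and $a^+-b^+\leq(a-b)^+$,
\begin{equation}\label{diff}
x'=(Q-Q^*-R+R^*)^+,\qquad y'\leq(y+p-sp^*-\delta)^+.
\end{equation}
The arrivals do not appear in (\ref{diff}). We therefore use a virtual system with no arrivals, which drains the excess backlog continuously and pays $\kappa w$ units of energy per nat. The \emph{trajectory} through a point $(x,y)\in[0,\infty)\times\mathbb R$ is the solution of
\begin{equation}\label{ode}
\frac{\mathrm dz}{\mathrm du}=-\kappa\,w(u,z),\qquad z(x)=y,\qquad 0\leq u\leq x.
\end{equation}
It exists and is unique, because by Lemma \ref{level} the right side is continuous, bounded and Lipschitz in $z$ on $z\geq y$.

\begin{Definition}[Priority Function]
The final depletion is $Y(x,y)=z(0)$, and the priority function is $V(x,y)=L\beta(Y(x,y))$.
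\end{Definition}

The function $Y$ is constant along trajectories and nondecreasing in both arguments. Since $w$ is nonincreasing in $z$, the gap between two trajectories does not grow as $u$ decreases. In particular, $Y$ is 1-Lipschitz in $y$. Where the derivatives exist, $V_x/V_y=\kappa w$, which is the counterpart of the water level formula in \cite{ZL}.

\begin{Lemma}[Slope of the Priority Function]\label{slope}
Fix $x\geq0$ and $y\in\mathbb R$. Let $Y=Y(x,y)$, $M=\beta(Y)\bw(Y)/\bw(y)$ and $\mu=M/\beta(y)$.
\begin{enumerate}
\item[(a)] We have $\mu\min\{x,\bq(y)\}\geq x/5$. If $x\leq\bq(y)$, then $Y\leq y+L/2$ and $\mu\leq e^{1/2}$.
\item[(b)] For $0\leq t\leq L/4$, $V(x,y)-V(x,y-t)\geq Mt/2$. For almost every real $t$, $V_y(x,y+t)\leq e^{1/2}Me^{3t^+/(2L)}$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The next lemma relates the virtual system to one slot of the real system. It holds for every gain and every action of the reference link.

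\begin{Lemma}[One-Slot Inequality]\label{slot}
Consider a slot with $Q>0$, $w=w(Q,d)$ and $p=\min\{(w-1/g)^+,wQ/2\}$. Put
\[
\hat Q=\min\{Q,\bq(y)\},\qquad \hat x=\min\{x,\bq(y)\},\qquad \theta=\hat x/\hat Q,\qquad \xi=(1-\kappa\theta)p.
\]
Let $\rho=\min\{R^*,Q-x\}$ and $x_+=(x-R+\rho)^+$. Let $y_+=y+p-sp^*$ if $x_+>0$, and $y_+=y+p$ if $x_+=0$. Then $x'\leq x_+\leq Q-R$, and
\begin{equation}\label{onestep}
Y(x_+,y_+)\leq\begin{cases}Y(x,y+\xi),&\xi\leq0,\\ Y(x,y)+\xi,&\xi>0.\end{cases}
\end{equation}
\end{Lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The bound (\ref{onestep}) allows an increase only if $\theta<1/\kappa$. In that case the reference link holds a fixed fraction of our backlog, and the increase can be charged to its delay.

\section{Delay-Competitive Power Control}
\subsection{General Solution}
The proposed policy is silent when $Q=0$. Otherwise it uses
\begin{equation}\label{policy}
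\boxed{\;p=\min\Big\{\Big(w-\frac1{|h|^2}\Big)^+,\ \frac{wQ}{2},\ E\Big\},\quad\text{where $w$ solves}\quad
F(w,Q)=P(W)\,e^{-(N_E-E)/L}\min\Big\{\frac Q2,\frac Ww\Big\}.\;}
\end{equation}
The left side of the equation increases with $w$ wherever it is positive, and the right side is positive and nonincreasing. By Lemma \ref{level}(c), its unique root is $w(Q,N_E-E)$.

\begin{Remark}[Structure of the Policy]
The policy is multi-level water-filling, and the water level is nondecreasing in both the DQSI and the EQSI. Before the cap $E$ is applied, the mean power is $\min\{Q,\bq(d)\}/\beta(d)$. It is proportional to the backlog for short queues and depends only on the battery level for long queues. Each slot requires the root of one scalar equation, which contains no arrival statistics.
\end{Remark}

\begin{Theorem}[Delay Guarantee for Arbitrary Arrivals]\label{main}
Let $\epsilon>0$, let $W$ satisfy (\ref{Wcond}), and assume one of the following.
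\begin{enumerate}
\item[(i)] The fading law is arbitrary, $0<\delta\leq1$, and $N_E\geq L\log(11L^3/\delta^2)$.
\item[(ii)] There is no trickle, $g$ has a finite essential supremum $G$, $\Pr[0<g<12/W]=0$, and
\[
N_E\geq L\log\frac{WP(W)}{w_0P(w_0)}+2L,\qquad w_0=\frac{s}{\kappa G}.
\]
\end{enumerate}
Then, for every arrival process, every reference policy and every $T$, the policy (\ref{policy}) satisfies
\begin{equation}\label{guarantee}
\sum_{n<T}\Ex[Q(n)]\leq\Big(1+\frac{50}{\epsilon}\Big)\sum_{n<T}\Ex[Q^*(n)].
\end{equation}
Under (ii), we also have $Q(n)\leq Q^*(n)+GN_E$ for all $n$, almost surely.
\end{Theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

The ratio in (\ref{guarantee}) does not depend on $B$, on the load or on the fading law, and there is no additive term. It tends to $1$ as the margin grows. Case (ii) covers every finite-state law once $W$ is large enough. For Rayleigh fading and $\epsilon\leq1$, case (i) requires $N_E=O\big(\frac B\epsilon\log\frac{B}{\epsilon\delta}\big)$.

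\begin{Remark}[Interpretation of the Trickle]
The trickle need not come from a separate source. The proof uses only that at least $s\alpha(n)+\delta$ is harvested in each slot. If $\alpha(n)\geq\alpha_{\min}>0$, a margin $2\epsilon$ therefore supplies $\delta=\min\{1,\epsilon\alpha_{\min}\}$. For a finite lifetime $T$, one extra unit of initial charge, released at the rate $\delta=1/T$, also suffices. The policy is then applied to the battery level without the unreleased part.
\end{Remark}

\subsection{Necessary Harvest Margin}
\begin{Theorem}[The Order $1/\epsilon$ Is Optimal]\label{margin}
Let $g\equiv1$, $\delta=0$, $0<\epsilon\leq1/50$ and $B\geq2/\epsilon+5$. There are a Markov-modulated arrival process and a reference policy with $0<\overline D^*<\infty$ such that, for every finite $N_E$, every causal policy has
\[
\overline D\geq\frac{\overline D^*}{40\epsilon}.
\]
This holds even if the causal policy knows the law of the arrivals.
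\end{Theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

A link with a margin can imitate a link without one. Hence, on the static channel with $\epsilon=\delta=0$ and $B\geq105$, no causal policy has a ratio below $(B-5)/80$, whatever its battery size.

\subsection{Necessary Energy Storage}
\begin{Theorem}[The Order $B\log B$ Is Optimal]\label{storage}
Suppose that $g>0$ almost surely and that $\log g$ has finite variance $\sigma^2$. Put $\nu=e^{-\Ex[\log g]}$. Let $\epsilon\geq0$, $0\leq\delta\leq1$ and $c\geq1$. Let $\Lambda$ be the least positive integer with $e^\Lambda\geq322s\nu\Lambda$, and let $K=\lceil4c(2+\sigma^2)\Lambda e^\Lambda\rceil$. If a $c$-competitive causal policy exists, then
\[
N_E\geq\frac{B}{60\nu}\left\lfloor\frac{\log(B/\nu)-\Lambda-1}{\log K}\right\rfloor.
\]
This holds even if competitiveness is required only for deterministic arrivals with $\lambda(n)\in\{0,\Lambda\}$ and the constant harvest $\alpha(n)=2e^2\nu$.
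\end{Theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Theorems \ref{main} and \ref{storage} together determine the order of the required storage.

\begin{Corollary}[Dimensioning of the Energy Storage]
Fix $\epsilon>0$ and $c\geq1+50/\epsilon$. Consider Rayleigh fading with a fixed $\delta\in(0,1]$, or a fixed finite-state law with positive gains and $\delta=0$. As $B\to\infty$, the smallest battery that admits a $c$-competitive causal policy has size $\Theta(B\log B)$.
\end{Corollary}

\begin{Remark}[Interpretation of the Logarithm]
Bursts of data can occur on about $\log B$ time scales. A link that knows the future spends its battery on the longest bursts only, because they dominate the delay. A causal link cannot tell whether longer bursts will follow, so it must spend energy of order $B$ at every scale.
\end{Remark}

\section{Summary}
For i.i.d.\ fading and arbitrary arrivals, the policy (\ref{policy}) keeps the average delay within a factor $1+50/\epsilon$ of that of any policy that knows the arrivals in advance and observes the fading causally. It uses a harvest margin $\epsilon$, storage of order $B\log B$ and, for laws such as Rayleigh fading, a trickle. The orders $1/\epsilon$ and $B\log B$ are optimal under the conditions of Theorems \ref{margin} and \ref{storage}. The numerical constants are large and have not been optimized. We have not determined the best dependence of the storage on $\epsilon$, or whether Rayleigh fading needs the trickle over an infinite horizon.

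\section*{Appendix A: Proof of Lemma \ref{level}}
The ratios $F(w,q)/w$ and $P(w)/w$ are nondecreasing in their arguments, and $F(w,q)/q$ is nonincreasing in $q$.

(a) The last fact shows that $v$ is nondecreasing in $q$. Then $\beta v/q=v/F(v,q)$ is nonincreasing in $q$. Next, suppose that $\phi=\min\{(w-1/g)^+/q,\,w/2\}$ is positive, and put $\tilde w=(1+t/2)w$. Then $\tilde w-1/g\geq\phi(q+t)$ and $\tilde w/2\geq\phi$. Taking expectations gives $F(\tilde w,q+t)/(q+t)\geq F(w,q)/q$, so $v(q+t,d)\leq(1+t/2)v(q,d)$. These three properties are preserved by the minimum with $\bw$. If $q\geq\bq$, then $\beta F(\bw,q)\leq\beta P(\bw)=\bq\leq q$, so $v\geq\bw$.

(b) Both roots decrease as $\beta$ increases. Hence $\beta v=qv/F(v,q)$ and $\beta\bw^2=2W\bw/P(\bw)$ are nondecreasing in $d$.

(c) Since $\bw(0)=W$, we have $\bw(d)\leq W$ and $\bq(d)\geq2$. Thus $F(\cdot,q)=P$ for $q\geq\bq$, and $v(\bq,d)=\bw$. This gives the formula for $\beta F$. By (a), $W=w(2,0)\leq2w(0,0)$, and (b) then gives the lower bound on $w$.

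\section*{Appendix B: Proof of Lemma \ref{slope}}
We use $\kappa\bw\bq=L/2$. By Lemma \ref{level}(b), $\bq$ is nondecreasing, $e^{-z/(2L)}\bq(z)$ is nonincreasing, and
\[
e^{(Y-y)/(2L)}\leq\mu\leq e^{(Y-y)/L}.
\]
Along any trajectory, $u-\bq(z(u))$ is strictly increasing in $u$ and negative at $u=0$.

(a) If $x\leq\bq(y)$, then $Y-y\leq\kappa x\bw(y)\leq L/2$, and all the claims follow. Otherwise let $u_1\in(0,x)$ satisfy $u_1=\bq(z(u_1))$. On $[u_1,x]$ we have $w=\bw$, so
\[
x=\bq(z(u_1))+\int_y^{z(u_1)}\frac{2\bq(z)}{L}\,\mathrm dz\leq5\bq(y)e^{(z(u_1)-y)/(2L)}\leq5\mu\bq(y).
\]

(b) Let $z_1<z_2$ be the trajectories through $(x,y_1)$ and $(x,y_2)$, and put
\[
\Delta(u)=\int_{z_1(u)}^{z_2(u)}\frac{\mathrm dz}{\bw(z)},\qquad \psi(u,z)=\frac{w(u,z)}{\bw(z)}\in(0,1].
\]
Then $\mathrm d\Delta/\mathrm du=-\kappa[\psi(u,z_2)-\psi(u,z_1)]$. By Lemma \ref{level}(b), $\log\psi$ is $(1/L)$-Lipschitz in $z$, and hence so is $\psi$.

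Let $u_2$ be the largest $u\in[0,x]$ with $u\leq\bq(z_2(u))$. For $u>u_2$, both values of $\psi$ equal $1$, so $\Delta$ is constant. For $u\leq u_2$,
\[
\Big|\frac{\mathrm d\Delta}{\mathrm du}\Big|\leq\frac{\kappa(z_2-z_1)}{L}\leq\frac{\kappa\bw(z_1)\Delta}{L}=\frac{\Delta}{2\bq(z_1)},
\qquad \bq(z_1(u))\geq\bq(z_1(u_2))\geq u_2e^{-(y_2-y_1)/(2L)}.
\]
Therefore $|\log(\Delta(0)/\Delta(x))|\leq\frac12e^{(y_2-y_1)/(2L)}$. Letting $y_2\downarrow y_1$ at a point where $Y(x,\cdot)$ is differentiable, we obtain
\[
e^{-1/2}M\leq V_y=\beta(Y)Y_y\leq e^{1/2}M\quad\text{for almost every }y.
\]
Since $Y$ is nondecreasing and 1-Lipschitz in $y$, Lemma \ref{level}(b) shows that $\log M$ is nondecreasing and $3/(2L)$-Lipschitz in $y$. This gives the upper bound. For $t\leq L/4$, Jensen's inequality gives
\[
V(x,y)-V(x,y-t)\geq e^{-1/2}M\int_0^te^{-3r/(2L)}\,\mathrm dr\geq e^{-11/16}Mt\geq Mt/2.
\]

\section*{Appendix C: Proof of Lemma \ref{slot}}
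Since $x+\rho\leq Q$, we have $x_+\leq Q-R$. If $Q\geq Q^*$, then $\rho=R^*$ and $x'=x_+$. Otherwise $x=0$ and $x'\leq\min\{Q-R,(R^*-R)^+\}=x_+$.

By Lemma \ref{level} and $0\leq y\leq d$,
\begin{equation}\label{facts}
w\leq w(\hat Q,y)\leq W,\qquad w(x,y)\geq\theta w,\qquad p\leq w\min\{1,\hat Q/2\}.
\end{equation}
Also $\rho\leq\log(1+gp^*)$. If $x_+>0$, then $R<Q$, so $R=\log(1+gp)$. Let $z$ be the trajectory through $(x,y)$. In Cases 1 and 2 we prove
\begin{equation}\label{target}
y_+\leq z(x_+)+\xi.
\end{equation}
This implies (\ref{onestep}). For $\xi>0$, use that $Y$ is 1-Lipschitz in $y$. For $\xi\leq0$, the trajectory through $(x,y+\xi)$ is at least $z(x_+)+\xi$ at $u=x_+$, because gaps do not grow as $u$ decreases.

\emph{Case 1, $x_+=0$:} We first show that
\begin{equation}\label{linear}
w(u,y)\geq(1+u/4)\,p/\hat Q\qquad(0\leq u\leq\hat Q).
\end{equation}
If $2\leq u\leq\hat Q$, then $p/\hat Q\leq w(\hat Q,y)/\hat Q\leq w(u,y)/u$, and $u\geq1+u/4$. Let $m=\min\{\hat Q,2\}$. The preceding bound when $\hat Q\geq2$, and (\ref{facts}) otherwise, give $2p/\hat Q\leq w(m,y)$. For $u\leq m$, Lemma \ref{level}(a) gives $w(m,y)\leq2(1-u/4)w(u,y)$. This proves (\ref{linear}).

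By Lemma \ref{level}(b), $e^{(z-y)/L}w(u,z)\geq w(u,y)$ for $z\geq y$. Integrating (\ref{ode}) gives
\[
e^{(z(0)-y)/L}\geq1+\frac\kappa L\int_0^{\hat x}w(u,y)\,\mathrm du\geq1+t\Big(1+\frac{\hat x}{8}\Big),\qquad t=\frac{\kappa\theta p}{L}=\frac{\theta p}{4W}.
\]
By (\ref{facts}), $t\leq\min\{1/4,\hat x/8\}$. The right side is therefore at least $1+t+t^2\geq e^t$. Hence $z(0)\geq y+\kappa\theta p$, which is (\ref{target}).

\emph{Case 2, $0<x_+\leq x$:} Let $k=R-\rho=x-x_+$. If $p>0$, then $e^R/g=p+1/g\leq w$, so
\[
p-p^*\leq(e^R-e^\rho)/g\leq w(1-e^{-k}).
\]
The bound $p-p^*\leq w(1-e^{-k})$ also holds if $p=0$. Since $z(x-t)-y\leq\kappa Wt=Lt/4$, Lemma \ref{level} and (\ref{facts}) give
\[
w(x-t,z(x-t))\geq e^{-t/4}e^{-t/2}w(x,y)\geq\theta we^{-t}.
\]
Thus $z(x_+)\geq y+\kappa\theta w(1-e^{-k})\geq y+\kappa\theta(p-p^*)$. As $\kappa\theta\leq s$, this gives (\ref{target}).

\emph{Case 3, $x_+>x$:} Let $k=\rho-R=x_+-x$. Here $g>0$, and $p^*-p\geq(e^\rho-e^R)/g\geq k(p+1/g)$. We claim that
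\begin{equation}\label{dual}
p^*-wk\geq\theta p.
\end{equation}
If $p=(w-1/g)^+$, then $p+1/g\geq w$ and (\ref{dual}) follows. Otherwise $p=wQ/2$ with $Q<2$, so $\theta=x/Q$. In this case $k(w-1/g)\leq w\rho/2$. Indeed, if $gw\leq2$, then $w-1/g\leq w/2$. If $gw>2$, then $R\geq\log(1+Q)\geq Q/2\geq\rho/2$, so $k\leq\rho/2$. Therefore $p^*-wk\geq p-w\rho/2\geq wx/2=\theta p$.

Let $\tilde z$ be the trajectory through $(x_+,y_+)$. On $[x,x_+]$ we have $u\leq Q$ and $\tilde z\geq y_+\geq d-2sB$. By Lemma \ref{level} and (\ref{small}), $\kappa w(u,\tilde z)\leq\kappa e^{2sB/L}w\leq sw$. Hence
\[
\tilde z(x)\leq y+p-s(p^*-wk)\leq y+(1-s\theta)p\leq y+\xi.
\]
So $Y(x_+,y_+)\leq Y(x,y+\xi)$, which implies (\ref{onestep}).

\section*{Appendix D: Proof of Theorem \ref{main}}
Condition on the arrival sequences and on the randomization of the reference policy. The states of both links at the start of a slot are then bounded and independent of the gain in that slot. Let $\Ex_g$ denote expectation over this gain, and let $\Delta V=V(x',y')-V(x,y)$. We prove that
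\begin{equation}\label{drift}
\Ex_g[\Delta V]\leq2.1\,\big(Q^*-\epsilon x/50\big).
\end{equation}
The initial state is $(0,0)$, and $V(x,y)\geq V(0,0)$ for $x,y\geq0$. Summing (\ref{drift}) gives $\sum_{n<T}\Ex[x(n)]\leq(50/\epsilon)\sum_{n<T}\Ex[Q^*(n)]$. Since $Q\leq Q^*+x$, this proves (\ref{guarantee}).

If $Q=0$, then $x=x'=0$ and $y'\leq y$, so (\ref{drift}) holds. In proving (\ref{drift}) we therefore take $Q>0$.

\medskip\noindent\emph{Step 1, Slots with $E\geq W$:}
The cap $E$ in (\ref{policy}) is inactive, so Lemma \ref{slot} applies. We claim that
\begin{equation}\label{Gamma}
V(x_+,y_+)-V(x,y)\leq\Gamma:=\Big[2\beta(y)(1-\theta)-\frac\epsilon4M\theta\Big]p.
\end{equation}
Note that $\xi=(1-\theta)p-\frac\epsilon2\theta p$ and $|\xi|\leq L/4$. If $\theta<1$, then $x<\bq(y)$, so $Y\leq y+L/2$ and $M/2\leq2\beta(y)$ by Lemma \ref{slope}(a). For $\xi\leq0$, the left side of (\ref{Gamma}) is at most $M\xi/2$ by Lemma \ref{slope}(b). For $\xi>0$ we have $\theta<1$, and the left side is at most $L\beta(y)e^{1/2}(e^{\xi/L}-1)\leq2\beta(y)\xi$. Each bound implies (\ref{Gamma}).

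By (\ref{diff}), $y'\leq y_+$, and hence $\Delta V\leq\Gamma$, unless $x_+>0$ and $y_+<0$. Consider this exceptional case. Then $y'=0$, $y<sB$ and $p<sB$. By Lemma \ref{level}(c) and (\ref{small}), $w\geq W/3$ and $p<w/4$.

If $g=0$, then $x'\leq x$ and $y'\leq y$, so $\Delta V\leq0=\Gamma$. Let $g>0$. If $p=(w-1/g)^+$, then $gw<4/3$. If $p=wQ/2$, then $Q<1/2$, and $R<Q$ gives $gwQ/2<e^Q-1\leq2Q$. In both cases $gw<4$, so
\[
0<g<12/W,\qquad \rho\leq\min\{Q,gB\}\leq\min\{\hat Q,1\}.
\]
Now $Y(x',y')\leq Y(x+\rho,y)\leq Y(x,y+\kappa W\rho)$, so $\Delta V\leq e^{7/8}\kappa MW\hat Q$ by Lemma \ref{slope}(b). Also $-\Gamma\leq\kappa MW\hat Q/4$ and $M\leq2e^{1/96}\mu/P(W)$. Thus, in every case,
\begin{equation}\label{error}
\Delta V\leq\Gamma+\frac{6\kappa W}{P(W)}\,\mu\hat Q\,\mathbf 1\{0<g<12/W\}.
\end{equation}

By (\ref{Wcond}), the last term has mean at most $0.03(\epsilon/s)\mu\hat Q$. This is at most $0.03\epsilon\mu\hat x+0.05(\hat Q-\hat x)$, because $\mu\leq e^{1/2}$ when $\hat x<\hat Q$. By Lemma \ref{level} and (\ref{small}),
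\begin{equation}\label{meanp}
\beta(y)\Ex_g[p]=e^{-(d-y)/L}\min\{Q,\bq(d)\}\in[0.98\hat Q,\ \hat Q].
\end{equation}
So $\Ex_g[\Gamma]\leq2(\hat Q-\hat x)-0.245\epsilon\mu\hat x$. Finally, $\hat Q-\hat x\leq Q-x\leq Q^*$ and $\mu\hat x\geq x/5$. We obtain $\Ex_g[\Delta V]\leq2.05Q^*-0.043\epsilon x$, which implies (\ref{drift}).

\medskip\noindent\emph{Step 2, Slots with $E<W$ under (i):}
Put $y_0=y-sB-\delta$ and $\omega=\bw(y_0)$. Then $y_0\geq N_E-W-2sB-\delta\geq N_E-L>0$. Hence $\omega\leq W$, and
\[
\omega P(\omega)=WP(W)e^{-y_0/L}\leq\frac{W^2\delta^2}{4L^3}.
\]
Using $L=4\kappa W\geq1$ and $P(\omega)\leq\omega$, we get
\begin{equation}\label{tiny}
\kappa\omega\sqrt{P(\omega)}\leq\delta/16,\qquad P(\omega)\leq\delta W/L\leq\delta/(2\epsilon).
\end{equation}

The power actually used satisfies $p\leq(\omega-1/g)^+$. Maximizing $\omega\log(1+gp^*)-p^*$ over $p^*\geq0$ gives
\[
\omega R^*-p^*\leq\omega(\log g\omega)^+-(\omega-1/g)^+.
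\]
We have $x'\leq x+R^*$ and $y'\leq y+p-sp^*-\delta$, and the last quantity is at least $y_0$. Above $y_0$, trajectories have slope at most $\kappa\omega$ in absolute value. Therefore
\[
Y(x',y')\leq Y(x,\,y+p-sp^*-\delta+\kappa\omega R^*)\leq Y(x,y-\delta+\eta),\qquad\eta=\kappa\omega(\log g\omega)^+.
\]
Since $3\kappa\omega/(2L)\leq1/2$, Lemma \ref{slope}(b) gives
\[
\Delta V\leq-\frac{M\delta}{2}+e^{1/2}M\int_0^\eta e^{3t/(2L)}\,\mathrm dt\leq-\frac{M\delta}{2}+4M\kappa\omega(\sqrt{g\omega}-1)^+.
\]
Now $(\sqrt{g\omega}-1)^+\leq\sqrt{g(\omega-1/g)^+}$, whose mean is at most $\sqrt{P(\omega)}$ by the Cauchy--Schwarz inequality. By (\ref{tiny}), $\Ex_g[\Delta V]\leq-M\delta/4$. By Lemma \ref{slope}(a),
\[
M=\frac{\mu\bq(y)}{P(\bw(y))}\geq\frac{x}{5P(\omega)}\geq\frac{2\epsilon x}{5\delta}.
\]
So $\Ex_g[\Delta V]\leq-\epsilon x/10$, which implies (\ref{drift}).

\medskip\noindent\emph{Step 3, A Sample Path Bound under (ii):}
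Let $d_0=L\log\frac{WP(W)}{w_0P(w_0)}$. Then $\bw(d_0)=w_0$, $d_0\geq0$ and $N_E\geq d_0+2L$. Since $\kappa<s\leq\kappa^2$, we have $1/G<w_0\leq\kappa/G$. The defining equations of $v$ and $\bw$ give $w(u,z)\geq1/G$ everywhere.

Extend (\ref{ode}) by $w(u,z)=1/G$ for $u<0$. Let $X=Q-Q^*$, and let $Z(X,y)$ be the value at $u=0$ of the solution through $(X,y)$. Thus $Z=Y(X,y)$ for $X\geq0$, and $Z=y+\kappa X/G$ for $X<0$. In both cases
\begin{equation}\label{Zbounds}
y+\kappa X/G\leq Z(X,y)\leq Y(x,y).
\end{equation}
We show by induction that $Z\leq d_0+L$ in every slot, almost surely. Initially $Z=0$.

Suppose that $y<d_0+sB$. Then $E\geq W$, and the exceptional case of Step 1 can occur only with $g=0$. If $g=0$ or $Q=0$, then $Y$ does not increase. Otherwise $Y(x',y')\leq Y(x,y)+\xi^+$ by Lemma \ref{slot}. If $x\leq\bq(y)$, it follows that $Y(x',y')\leq y+L/2+W\leq d_0+L$. If $x>\bq(y)$, then $\theta=1$ and $\xi\leq0$, so $Y(x',y')\leq Y(x,y)=Z(X,y)$.

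Suppose that $y\geq d_0+sB$. Then $w\leq w_0$. The power actually used satisfies $p\leq wR$. This follows from $p\leq wQ/2$ if $R=Q$, and from $p=(e^R-1)/g\leq R(p+1/g)$ if $0<R<Q$. If $R=0$, then $p=0$. Hence $p\leq\kappa R/G$, and so $Z(X-R,y+p)\leq Z(X,y)$.

Put $\tilde y=y+p-sp^*\geq d_0$, so that $y'\leq\tilde y$. Above $d_0$, solutions have slope at most $\kappa w_0=s/G$ in absolute value. Since $X'=X-R+R^*$ and $R^*\leq Gp^*$,
\begin{equation}\label{Zstep}
Z(X',y')\leq Z(X',\tilde y)\leq Z(X-R,\ \tilde y+sR^*/G)\leq Z(X-R,y+p)\leq Z(X,y).
\end{equation}
This completes the induction. By (\ref{Zbounds}), $X\leq GN_E$, which is the last claim of the theorem.

\medskip\noindent\emph{Step 4, Slots with $E<W$ under (ii):}
Here both $y$ and $\tilde y$ exceed $N_E-W-2sB>d_0+L$. By Step 3, (\ref{Zbounds}) and (\ref{Zstep}), both $X$ and $X'$ are negative. So $x=x'=0$, and $\Delta V\leq L\beta(y)(e^{p/L}-1)\leq2\beta(y)p$. The cap $E$ only reduces $p$, so the upper bound in (\ref{meanp}) gives $\Ex_g[\Delta V]\leq2Q\leq2Q^*$. This proves (\ref{drift}) in the remaining case.

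\section*{Appendix E: Proof of Theorem \ref{margin}}
\noindent\emph{A. The Arrivals}

Let $m=\lceil1/\epsilon\rceil\geq50$ and $a=\log4$. Call a slot \emph{loaded} if $a$ nats arrive just before it. No other data arrives. From slot $1$ on, the input consists of i.i.d.\ cycles of $\ell\geq m$ loaded slots followed by $m$ unloaded slots. Each loaded slot from the $m$-th on is the last one of its cycle with probability $6\epsilon/m$, independently of the past. Thus
\[
\bar\ell=\Ex[\ell]=m-1+\frac{m}{6\epsilon}\leq0.19m^2.
\]
Let $\bar t=\bar\ell+m$ be the mean cycle length. The harvest is $1$ in the first $m$ loaded slots of a cycle and in the unloaded slots. It is $3$ in the other loaded slots. The total in a cycle is $3\ell-m$.

\medskip\noindent\emph{B. The Reference Policy}

Use power $1$ in the last $m$ loaded slots and in the unloaded slots, and power $3$ otherwise. The corresponding rates are $a/2$ and $a$. After $j$ loaded slots of a cycle, the depletion is $2\min\{j,m\}-2(j-\ell+m)^+\in[0,2m]$. It is zero from $j=\ell$ to the end of the cycle. Since $B\geq2m+3$, the policy is feasible. It clears the queue in each cycle, and the backlogs in a cycle sum to $a\ell+am^2/2$. By the renewal reward theorem, $0<\overline D^*\leq m^2/\bar t$.

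\medskip\noindent\emph{C. Any Causal Policy}

We may assume $\overline D<\infty$. Then $\Ex[Q(T)]$ is bounded along some sequence $T\to\infty$, to which we restrict $T$. Among the slots $n<T$, let $A_T$ be the number of loaded slots and $S_T$ the data sent in unloaded slots. The data sent in loaded slots is at least $aA_T-S_T-Q(T)$.

Use $p\geq e^R-1\geq3+4(R-a)$ in loaded slots and $p\geq R$ in unloaded slots. Conservation of energy gives
\[
3A_T-3S_T-4Q(T)\leq\sum_{n<T}p(n)\leq N_E+s\sum_{n<T}\alpha(n).
\]
Taking expectations and using the renewal reward theorem again,
\[
3\Ex[S_T]\geq(sm-3\epsilon\bar\ell)\,T/\bar t-o(T)\geq0.46\,mT/\bar t-o(T).
\]
The data sent in the unloaded part of a cycle is at most the backlog in its last loaded slot. Given the past, a slot is the last loaded one with probability at most $6\epsilon/m$. Hence $\Ex[S_T]\leq(6\epsilon/m)\sum_{n<T}\Ex[Q(n)]$. It follows that $\overline D\geq0.46m^2/(18\epsilon\bar t)\geq\overline D^*/(40\epsilon)$.

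\section*{Appendix F: Proof of Theorem \ref{storage}}
By Jensen's inequality, $\nu\geq1$. Put $p_0=\nu e^2$, $p_1=\nu e^{\Lambda+1}$ and $k=\lfloor\log(B/p_1)/\log K\rfloor$. Suppose that $N_E<kB/(60\nu)$, so that $k\geq1$, and fix a causal policy. We construct arrivals on which it is not $c$-competitive. Let $H$ be the largest multiple of $K^k$ that does not exceed $B/p_1$. Then $H\geq B/(2p_1)$.

\medskip\noindent\emph{A. The Arrivals}

The harvest is $2p_0$ in every slot. Call a slot loaded if $\Lambda$ nats arrive just before it. \emph{Phase $j$} consists of $H/K^j$ cycles, each with $K^j$ loaded slots followed by $(\Lambda-1)K^j$ unloaded slots. Every phase has $\Lambda H$ slots, of which $H$ are loaded. A \emph{round of type $j\in\{1,\dots,k\}$} consists of phases $1,\dots,j$ and then $\lceil He^{\Lambda-1}\rceil$ unloaded slots. From slot $1$ on, the input is a sequence of rounds whose types are chosen in part C. The \emph{cost} of a set of slots is the sum of the expected backlogs in them.

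\medskip\noindent\emph{B. The Reference Policy}

In a round of type $j$, use power $p_1$ in the loaded slots of phase $j$, and $p_0$ in all other slots. This is feasible because $Hp_1\leq B$ and the final unloaded slots refill the battery.

Write the power as $\nu e^{r(n)+1}$ with $r(n)\in\{1,\Lambda\}$. It supports a rate of at least $r(n)+1+\log(\nu g(n))$. Let $Q_0$ be the backlog of a queue with the same arrivals and service rate $r(n)$. By induction, $Q^*\leq Q_0+U$, where
\[
U(0)=0,\qquad U(n+1)=\big(U(n)-1-\log(\nu g(n))\big)^+.
\]
Kingman's bound \cite{Kingman} states that such a recursion, with i.i.d.\ increments of mean $-1$ and variance $\sigma^2$, satisfies $\Ex[U(n)]\leq\sigma^2/2$.

The queue $Q_0$ is cleared in every cycle. It is at most $\Lambda K^i$ in phase $i<j$, and its sum over phase $j$ is $\Lambda H$. The cost of the round for the reference link is therefore at most
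\[
2\Lambda^2HK^{j-1}+\frac{\sigma^2}{2}\big(j\Lambda H+He^\Lambda\big)\leq C_j:=(2+\sigma^2)e^\Lambda HK^{j-1}.
\]

\medskip\noindent\emph{C. The Causal Policy}

Suppose that the earlier rounds have been chosen, and let the next round run through all $k$ phases. Assume that the cost of phase $j$ for the causal policy is at most $2cC_j$. With $m=K^j$, the choice of $K$ gives $2cC_j\leq Hm/(2\Lambda)$.

For a cycle of this phase, let $J$ be the smaller of $\Lambda m$ and the data left after transmission in its last loaded slot. At least $\Lambda m-J$ nats are sent in the loaded slots of the cycle. The backlog $i$ slots before the last loaded one is at least $J-i\Lambda$, so the backlogs in the cycle sum to at least $J^2/(2\Lambda)$. Let $\bar J$ be the average of $\Ex[J]$ over the $H/m$ cycles. By Jensen's inequality,
\[
\frac Hm\cdot\frac{\bar J^2}{2\Lambda}\leq\frac{Hm}{2\Lambda},\qquad\text{so}\qquad\bar J\leq m.
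\]
The mean rate over the loaded slots of the phase is thus at least $\Lambda-1$.

We have $R\leq\log(1+g)+\log(1+p)$ and $\Ex[\log(1+g)]\leq\log2$. By Jensen's inequality, the expected energy spent in the phase is at least $H(e^{\Lambda-1}/2-1)$. The energy received is at most $3sp_0\Lambda H$. The choice of $\Lambda$ gives $e^{\Lambda-1}\geq16sp_0\Lambda$. Hence the expected battery level falls during the phase by at least
\[
H\Big(\frac{e^{\Lambda-1}}{2}-4sp_0\Lambda\Big)\geq\frac{He^{\Lambda-1}}{4}\geq\frac{B}{8e^2\nu}\geq\frac{B}{60\nu}.
\]

Since $N_E<kB/(60\nu)$, this cannot happen in all $k$ phases. So some phase $j$ costs more than $2cC_j$. Give the round this type $j$. By causality, the cost of phase $j$ is unchanged.

Repeating this choice defines a deterministic input. At the end of every round, the total cost of the causal policy is at least $2c$ times that of the reference policy. The rounds have bounded length, $\Ex[Q^*(n)]$ is bounded and $\overline D^*>0$. Therefore $\overline D\geq2c\overline D^*>c\overline D^*$, and the policy is not $c$-competitive.

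\begin{thebibliography}{99}
\bibitem{ZL} F. Zhang and V. K. N. Lau, ``Closed-form delay-optimal power control for energy harvesting wireless system with finite energy storage,'' arXiv:1408.4187, 2014.
\bibitem{Sharma} V. Sharma, U. Mukherji, V. Joseph, and S. Gupta, ``Optimal energy management policies for energy harvesting sensor nodes,'' \emph{IEEE Trans. Wireless Commun.}, 2010. arXiv:0809.3908.
\bibitem{HN} L. Huang and M. J. Neely, ``Utility optimal scheduling in energy-harvesting networks,'' \emph{IEEE/ACM Trans. Netw.}, 2013.
\bibitem{SK} R. Srivastava and C. E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' arXiv:1009.0569, 2010.
\bibitem{SO} D. Shaviv and A. \"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' \emph{IEEE J. Sel. Areas Commun.}, 2016. arXiv:1511.00353.
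\bibitem{SOb} D. Shaviv and A. \"Ozg\"ur, ``Online power control for block i.i.d.\ energy harvesting channels,'' arXiv:1706.08021, 2017.
\bibitem{Wu} H. Wu, S. Yang, H. Gao, D. Wang, J. Chen, and G. Yu, ``Clipped affine policy: Low-complexity near-optimal online power control for energy harvesting communications over fading channels,'' arXiv:2601.07622, 2026.
\bibitem{CZ} Y. Cong and X. Zhou, ``Offline delay-optimal transmission for energy harvesting nodes,'' arXiv:1607.07508, 2016.
\bibitem{Arafa} A. Arafa, T. Tong, M. Fu, S. Ulukus, and W. Chen, ``Delay minimal policies in energy harvesting communication systems,'' \emph{IEEE Trans. Commun.}, vol. 66, no. 7, 2018.
\bibitem{Vaze} R. Vaze, ``Competitive ratio analysis of online algorithms to minimize data transmission time in energy harvesting communication system,'' arXiv:1112.5557, 2011.
\bibitem{VP} R. Vaze and S. R. B. Pillai, ``Online energy harvesting problem over an arbitrary directed acyclic graph network,'' arXiv:1908.10003, 2019.
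\bibitem{AN} K. Asgari and M. J. Neely, ``Optimal regret for online storage control via cumulative policies,'' arXiv:2609.21262, 2026.
\bibitem{BCP} N. Bansal, H.-L. Chan, and K. Pruhs, ``Speed scaling with an arbitrary power function,'' in \emph{Proc. ACM-SIAM SODA}, 2009.
\bibitem{KP} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, 2000.
\bibitem{LSS} L. Lin, N. B. Shroff, and R. Srikant, ``Asymptotically optimal energy-aware routing for multihop wireless networks with renewable energy sources,'' \emph{IEEE/ACM Trans. Netw.}, 2007.
\bibitem{Kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, 1962.
\end{thebibliography}
\end{document}
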